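\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{mainthm}{Main Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{A sharp bound on RIC in generalized orthogonal matching pursuit for almost all supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects $N$ indices per iteration. Chen and Ge proved that $\delta_{NK+1}<1/\sqrt{K/N+1}$ is the sharp condition on the restricted isometry constant (RIC) under which every iteration finds a correct index of every $K$-sparse signal. We determine what becomes of this bound when a vanishing fraction of the supports may be discarded, while the matrix and the coefficients remain arbitrary. As $K/N\to\infty$, the sharp bound on $\delta_{NK+1}$ is asymptotic to the positive root $\Delta$ of
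\[
\frac{\sqrt K}{N}\,\Delta+\frac{K}{16N}\,\Delta^4=1 .
\]
It is therefore $N/\sqrt K$ for $N\ll K^{1/3}$, which is $\sqrt N$ times the bound for all supports, and $2(N/K)^{1/4}$ for $K^{1/3}\ll N\ll K$. In the second range the extremal examples fail only after about $K/2$ successful iterations, because of the wrong indices collected on the way. Under a condition on the smallest nonzero coefficient, the same bound is sufficient in the noise case.
\end{abstract}

\section{Introduction}

In compressive sensing, a signal $x\in\R^n$ with at most $K$ nonzero entries is to be found from
\[
y=Ax+e,
\]
where $A\in\R^{m\times n}$ is known and the error satisfies $\|e\|_2\leq\varepsilon$. The columns $A_i$ of every matrix in this paper have unit norm. The restricted isometry constant (RIC) $\delta_s$ of Cand\`es and Tao \cite{CT} is the least number such that
\[
(1-\delta_s)\|u\|_2^2\leq\|Au\|_2^2\leq(1+\delta_s)\|u\|_2^2
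\]
for all $s$-sparse $u$.

Orthogonal matching pursuit (OMP) builds up the support of $x$ one index at a time. Davenport and Wakin \cite{DW} showed that $K$ iterations suffice when $\delta_{K+1}<1/(3\sqrt K)$, and Mo \cite{Mo} obtained the sharp bound $1/\sqrt{K+1}$.

Generalized orthogonal matching pursuit (gOMP) \cite{WKS}, studied under other names in \cite{LT,Ma}, takes $N$ indices at a time; see Table 1. An iteration is a \emph{success} if at least one of them belongs to $\supp(x)$. Following \cite{WKS,SDC}, Chen and Ge \cite{CG} and Wen, Zhou, Li and Tang \cite{WZLT} proved that, without noise, every iteration is a success if
\begin{equation}\label{CG}
\delta_{NK+1}<\frac{1}{\sqrt{K/N+1}}.
\end{equation}
Chen and Ge also gave an example with equality in \eqref{CG} in which the first iteration may fail.

That example concerns one signal, and its Gram matrix is the identity outside a block of $K+N$ indices. It thus makes no use of the large order $NK+1$, and it does not show how widespread failure can be. We ask the following question. \emph{How large can $\delta_{NK+1}$ be if the gOMP is to make a success in every iteration, for all signals on almost all supports?}

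Call a set $T$ of $K$ indices \emph{good} if every iteration of the gOMP on $y=Ax$ is a success, for every $x$ with $\supp(x)\subseteq T$ and every way of breaking ties. Otherwise call $T$ \emph{bad}. Let $\pi(A)$ be the fraction of the $\binom nK$ sets that are bad. Let $\delta^*(K,N)$ be the supremum of those $\delta\in(0,1)$ for which
\[
\lim_{n\to\infty}\ \sup\{\pi(A):\ A\text{ has $n$ columns and }\delta_{NK+1}\leq\delta\}=0 .
\]

\begin{mainthm}
Let $\Delta=\Delta(K,N)$ be the positive root of
\begin{equation}\label{quartic}
\frac{\sqrt K}{N}\,\Delta+\frac{K}{16N}\,\Delta^4=1 .
\end{equation}
Then $\delta^*(K,N)/\Delta\to1$ as $K/N\to\infty$, uniformly in $N\geq1$. In particular,
\[
\delta^*(K,N)\sim
\begin{cases}
N/\sqrt K, & N\ll K^{1/3},\\
2\,(N/K)^{1/4}, & K^{1/3}\ll N\ll K .
\end{cases}
\]
\end{mainthm}

For the OMP, discarding a vanishing fraction of the supports thus gains nothing asymptotically. For the gOMP it enlarges the bound \eqref{CG} by a factor of order $\min\{\sqrt N,(K/N)^{1/4}\}$, which can be as large as $K^{1/6}$. We also bound $\pi(A)$ explicitly for finite $n$, and we show that almost all supports can be bad when $\delta_{NK+1}\leq8\Delta$.

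Two other lines of work go beyond worst-case conditions such as \eqref{CG}. Random supports were studied by Tropp \cite{Tr} and by Barg, Mazumdar and Wang \cite{BMW} for $l_1$ minimization, and by Schnass \cite{Sc} for the OMP. Their recovery results assume small coherence and random signs or phases, and \cite{Sc} also assumes decaying coefficients. Here only the RIC is restricted, and the coefficients may be chosen after the support. Xu \cite{Xu} and Wang, Kwon, Li and Shim \cite{WKLS} showed that, for $N$ above an absolute constant, the final output of the gOMP is exact under an RIC bound independent of $K$. They allow iterations that find no correct index. Our results, like the sharpness theorem of \cite{CG}, concern success in every iteration. We do not claim that the final output is wrong in our examples.

\begin{center}
TABLE 1\\ The gOMP algorithm\\[4pt]
\begin{tabular}{ll}
\hline
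\textbf{Input} & $y$, $A$, $K$, $N$, $\varepsilon$ (with $\varepsilon=0$ in the noiseless case).\\
\textbf{Initialize} & $k=0$, $r^0=y$, $\Lambda^0=\varnothing$, $\hat x=0$.\\
\hline
\textbf{While} & $\|r^k\|_2>\varepsilon$ and $k<K$: increase $k$ by one;\\
& choose $N$ indices $i\notin\Lambda^{k-1}$ with the largest $|\langle A_i,r^{k-1}\rangle|$;\\
& add them to $\Lambda^{k-1}$ to obtain $\Lambda^k$;\\
& let $\hat x$ minimize $\|y-Au\|_2$ over $\supp(u)\subseteq\Lambda^k$;\\
& put $r^k=y-A\hat x$.\\
\textbf{Output} & $\hat x$.\\
\hline
\end{tabular}
\end{center}

Section 2 fixes the notation and contains the lemmas. Section 3 proves the sufficient conditions, then their sharpness, and finally treats noise.

\section{Notations and preliminaries}

We assume $1\leq N\leq K$, $K\geq2$ and $n\geq NK+1$. For $u\in\R^n$, the vector $u_\Gamma\in\R^n$ agrees with $u$ on $\Gamma$ and vanishes elsewhere. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $P_\Lambda^\perp$ for the projection onto the orthogonal complement of the columns indexed by $\Lambda$. The matrix
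\[
E=A'A-I
\]
has zero diagonal, and $E_{\Omega\Omega}$ is its principal submatrix on $\Omega$. The letter $\delta$ denotes any number in $(0,1)$ with $\delta_{NK+1}\leq\delta$. Let $\W$ be the set of vectors with exactly $N$ nonzero entries, each equal to $\pm1/\sqrt N$.

We call $(x,\Lambda)$ a \emph{$k$-pair} if $x$ is $K$-sparse, $|\Lambda|\leq Nk$, $|\Lambda\cap\supp(x)|\geq k$ and $\supp(x)\not\subseteq\Lambda$. This is the state of an unfinished run after $k$ successes. For a $k$-pair put $\Gamma=\supp(x)\setminus\Lambda$, $S=\Gamma\cup\Lambda$ and $r=P_\Lambda^\perp Ax$. Then $k\leq K-1$ and
\begin{equation}\label{sizes}
|\Gamma|\leq K-k,\qquad |S|\leq Nk+K-k\leq NK+1-N .
\end{equation}
As in \cite{CG,WKS}, let $\beta_1$ be the largest of the numbers $|\langle A_i,r\rangle|$ with $i\in\Gamma$, and let $\alpha_N$ be the $N$-th largest of those with $i\notin S$. A $K$-set $T$ is \emph{$\vartheta$-good} if $\alpha_N\leq\vartheta\beta_1$ for every $k$ and every $k$-pair with $\supp(x)\subseteq T$.

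The first lemma is a standard averaging argument.

\begin{lem}\label{order}
If $\rho\geq1$ and $|\Omega|\leq\rho NK+1$, then $\|E_{\Omega\Omega}\|\leq\rho\delta$.
\end{lem}
\begin{proof}
We may assume $t=|\Omega|>NK+1$. Let $u$ be supported in $\Omega$, and average over the subsets $\Omega'\subseteq\Omega$ of size $NK+1$. The average of $\|u_{\Omega'}\|^2$ is $\frac{NK+1}{t}\|u\|^2$. Since $E$ has zero diagonal, that of $\langle u_{\Omega'},Eu_{\Omega'}\rangle$ is $\frac{(NK+1)NK}{t(t-1)}\langle u,Eu\rangle$. Hence $|\langle u,Eu\rangle|\leq\frac{t-1}{NK}\delta\|u\|^2$.
\end{proof}

Next we expand the ratio $\alpha_N/\beta_1$ in powers of $E$.

\begin{lem}\label{expand}
Every $k$-pair satisfies $\beta_1\geq(1-\delta)\min_{i\in\Gamma}|x_i|>0$. Moreover, there are $w\in\W$ vanishing on $S$, and $\sigma$ supported in $\Gamma$ with $\|\sigma\|_\infty\leq1$, such that $v=Ew$ satisfies
\begin{equation}\label{three}
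\sqrt N\,\frac{\alpha_N}{\beta_1}\leq\langle v,\sigma\rangle-\langle v_S,E\sigma\rangle+\frac{\delta^3\sqrt K}{1-\delta},
\qquad |\langle v_S,E\sigma\rangle|\leq\delta^2\sqrt K .
\end{equation}
\end{lem}
\begin{proof}
Write $r=A\omega$ with $\supp(\omega)\subseteq S$ and $\omega_\Gamma=x_\Gamma$. The vector $(A'r)_S=\omega+(E\omega)_S$ vanishes on $\Lambda$, so
\[
\sqrt{|\Gamma|}\,\beta_1\geq(1-\delta)\|\omega\|\geq(1-\delta)\sqrt{|\Gamma|}\min_{i\in\Gamma}|x_i| .
\]
Scale $x$ so that $\beta_1=1$, and put $\sigma=(A'r)_S$. Then $\|\omega\|\leq\sqrt K/(1-\delta)$. Using $\omega=\sigma-(E\omega)_S$ twice gives
\[
\omega=\sigma-(E\sigma)_S+\big(E(E\omega)_S\big)_S ,
\]
where the last term has norm at most $\delta^2\|\omega\|$. Let $w\in\W$ carry the signs of $N$ entries of $A'r$ of largest magnitude outside $S$. Then
\[
\sqrt N\alpha_N\leq\langle w,A'r\rangle=\langle w,E\omega\rangle=\langle v_S,\omega\rangle .
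\]
By \eqref{sizes} we have $\|v_S\|\leq\delta$ and $\|(E\sigma)_S\|\leq\delta\sqrt K$, and \eqref{three} follows.
\end{proof}

Since $\beta_1>0$, a $\vartheta$-good set with $\vartheta<1$ is good, and the gOMP recovers every signal supported in it. The next two lemmas improve the worst-case estimates of the first two terms in \eqref{three} for most supports.

\begin{lem}\label{first}
Let $q\geq2$ be an integer. All $K$-sets $T$, except for a fraction of at most
\begin{equation}\label{fraction}
\left[\frac{6n}{N}\left(\frac{3K^2}{qn}\right)^{q}\right]^{N},
\end{equation}
have the following property. If $w\in\W$, $\supp(\sigma)\subseteq T\setminus\supp(w)$ and $\|\sigma\|_\infty\leq1$, then
\[
|\langle Ew,\sigma\rangle|\leq\frac{\delta\|\sigma\|_1}{\sqrt{N(K-1)}}+\delta\sqrt{qN}.
\]
\end{lem}
\begin{proof}
Let $U_w$ consist of $NK+1-N$ indices outside $\supp(w)$ at which $|(Ew)_i|$ is largest. Then $\|(Ew)_{U_w}\|\leq\delta$. Therefore $|(Ew)_i|\leq\delta/\sqrt{N(K-1)}$ outside $U_w\cup\supp(w)$, and the inequality holds whenever $|T\cap U_w|\leq qN$. For fixed $w$, the fraction of the $K$-sets with $|T\cap U_w|\geq qN$ is at most
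\[
\binom{NK}{qN}\left(\frac Kn\right)^{qN}\leq\left(\frac{3K^2}{qn}\right)^{qN}.
\]
Finally, $|\W|=2^N\binom nN\leq(6n/N)^N$.
\end{proof}

The second term is harder, because $S$ depends on $T$. The idea is that, if many supports made this term too large, pieces of them could be merged into one configuration that violates the RIC bound. We use the sunflower lemma of Erd\H{o}s and Rado \cite{ER}: given $h$ and $L$, every sufficiently large family of $h$-element sets contains $L$ sets whose pairwise intersections all equal one set, the core. Its use to make a family homogeneous is familiar in extremal set theory; see \cite{Fu}.

\begin{lem}\label{second}
For every $\eta\in(0,1)$ there is an $M$ with the following property. Let $N\geq M$, $K\geq MN$, $1\leq\theta\leq1/\eta$ and $w\in\W$. Then all but at most $C(K,N,\eta)\,n^{K-N-1}$ of the $K$-sets $T$ satisfy
\[
|\langle (Ew)_S,E\sigma\rangle|\leq\frac{\delta^2\sqrt K}{4}\left(\theta\,\frac{|S|}{NK}+\frac{\|\sigma\|^2}{\theta K}+\eta\right)
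\]
whenever $|S|\leq NK$, $\supp(\sigma)\subseteq T\setminus\supp(w)$ and $\|\sigma\|_\infty\leq1$.
\end{lem}
\begin{proof}
Put $J=\lceil4/\eta\rceil$ and $P=\lceil2J/\eta^2\rceil$. Constants in $O(\cdot)$ depend only on $\eta$, and $M$ will be large in terms of $\eta$. Write $s=NK$, $F=E/\delta$, $z=Fw$ and
\[
\Psi(S,u)=4\langle z_S,Fu\rangle-\theta\,\frac{|S|}{s}-\frac{\|u\|^2}{\theta}.
\]
If $T$ violates the conclusion, then taking $u=\pm\sigma/\sqrt K$ gives a \emph{witness} $(S,u)$ with
\[
|S|\leq s,\quad \supp(u)\subseteq T\setminus\supp(w),\quad \|u\|_\infty\leq K^{-1/2},\quad \Psi(S,u)>\eta .
\]
We assume that more than $Cn^{K-N-1}$ sets have a witness, with $C$ large in terms of $K,N,\eta$, and derive a contradiction.

\emph{Step 1: consequences of the RIC bound.}
Let $|S|\leq s$, and let $u\neq0$ be any $(P+1)K$-sparse vector that vanishes on $\supp(w)$. Lemma \ref{order} with $\rho=1+(P+2)/N$ gives
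\[
4\Big\langle z_S,F\frac{u}{\|u\|}\Big\rangle\leq\Big\|\Big(F\Big(w+\frac u{\|u\|}\Big)\Big)_S\Big\|^2\leq2\rho^2 .
\]
Since $2\rho^2\|u\|-\|u\|^2/\theta\leq\theta\rho^4$, we obtain
\begin{equation}\label{cap}
\Psi(S,u)\leq\theta\Big(1-\frac{|S|}{s}\Big)+O(M^{-1}).
\end{equation}

Now let $|R|\leq s$. Lemma \ref{order} with $\rho=2$ gives $\|z_R\|\leq2$, and then
\begin{equation}\label{crude}
|\langle z_R,Fu\rangle|\leq4\|u\|\qquad\text{for all $s$-sparse }u .
\end{equation}
So there is a set $X(R)$ of $s$ indices outside which $|(Fz_R)_i|\leq4/\sqrt s$. Put $X^*(S)=\bigcup_{R\subseteq S}X(R)$, a set of at most $2^ss$ indices. If $R\subseteq S$, $\|u\|_\infty\leq K^{-1/2}$ and $u$ vanishes on $X^*(S)$, then
\begin{equation}\label{cross}
|\langle z_R,Fu\rangle|\leq\frac{4\,|\supp(u)|}{K\sqrt N}.
\end{equation}

\emph{Step 2: a homogeneous family.}
For each set $T$ that has a witness, fix one, and list $T=(i_1,\dots,i_K)$ and $S=(l_1,\dots,l_h)$. The numbers
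\[
c_{\lambda j}=4z_{l_\lambda}F_{l_\lambda i_j}u_{i_j},\qquad d_j=u_{i_j}\qquad(1\leq\lambda\leq h,\ 1\leq j\leq K)
\]
lie in $[-4,4]$. Sort the sets by $h$ and by these numbers, up to accuracy $1/(M(s+1)K)$. The number of classes does not depend on $n$. Some class therefore has more than $C'n^{K-N-1}$ members, where $C'$ is as large as we please. For two members of this class, the absolute differences of corresponding numbers sum to at most $1/M$. From now on $c_{\lambda j}$ and $d_j$ denote the numbers of one fixed member. With $\gamma_\lambda=\sum_jc_{\lambda j}-\theta/s$, we have
\begin{equation}\label{total}
\sum_{\lambda=1}^h\gamma_\lambda-\frac1\theta\sum_{j=1}^Kd_j^2>\eta .
\end{equation}

\emph{Step 3: sunflowers.}
Split $\{1,\dots,K\}$ into parts $I_1,\dots,I_J$ with $N<|I_a|\leq2K/J$. For each $a$ we find $P+1$ members of the class, called the $a$-th sunflower, with the following properties.
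\begin{itemize}
\item[(i)] Each position in the list $T$ is either \emph{fixed} or \emph{moving}. A fixed position holds the same index in all members. The index at a moving position of a member occurs in the list $T$ of no other member. The same holds for the lists $S$.
\item[(ii)] The positions of $T$ outside $I_a$ are fixed, and at most $N$ positions in $I_a$ are fixed.
\item[(iii)] The moving indices in the list $T$ of a member avoid the set $X^*(S)$ of every other member.
\end{itemize}
Indeed, there are more than $C'n^{|I_a|-N-1}$ members whose lists $T$ agree outside $I_a$. For a set $Y$ of indices, at most $2^K|Y|^{N+1}n^{|I_a|-N-1}$ of them have more than $N$ of their $I_a$-entries in $Y$. If $C'$ is large, we can therefore choose, one after another, any prescribed number of members such that any two share at most $N$ of their $I_a$-entries.

Apply the sunflower lemma to the sets $T\sqcup S$, taken in two disjoint copies of $\{1,\dots,n\}$. Then pass to a subfamily in which each element of the core always occupies the same position. This gives (i) and (ii).

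The moving parts of the lists $T$ are disjoint, so each $X^*(S)$ meets at most $2^ss$ of them. A directed graph with out-degrees at most $D$ is $(2D+1)$-colourable. Hence a proportion at least $1/(2^{s+1}s+1)$ of the members satisfies (iii) as well.

\emph{Step 4: choice of a part.}
Let $B_a$ be the set of positions of $S$ that move in the $a$-th sunflower and in no earlier one. Let $B_0$ be the set of positions that move in none.

Fix $a$ and a member $(S,u)$ of the $a$-th sunflower. The set $R$ of its indices at the positions $B_0$ is common to all members of that sunflower. By (iii) and \eqref{cross}, the moving part of $u$ contributes at most $4/\sqrt N$ to $|\langle z_R,Fu\rangle|$. By (ii) and \eqref{crude}, the fixed positions in $I_a$ contribute at most $4\sqrt{N/K}$. Hence
\[
\sum_{\lambda\in B_0}\sum_{j\in I_a}c_{\lambda j}=O(M^{-1/2}).
\]
Summing over $a$ gives $\sum_{\lambda\in B_0}\gamma_\lambda\leq\eta/2$ for large $M$. By \eqref{total}, there is an $a\geq1$ with
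\begin{equation}\label{gain}
\sum_{\lambda\in B_a}\gamma_\lambda-\frac1\theta\sum_{j\in I_a}d_j^2\geq\frac{\eta}{2J}.
\end{equation}
In particular, $B_a\neq\varnothing$.

\emph{Step 5: merging.}
Let $(S^p,u^p)$, $0\leq p\leq P$, be the witnesses in the sunflower of this $a$, and let $\tilde u^p$ be the restriction of $u^p$ to its moving indices. Put
\[
P'=\min\big\{P,\lceil(s-h)/|B_a|\rceil\big\}.
\]
For $1\leq p\leq P'$ let $D_p=B_a$, with one exception. If $h+P'|B_a|>s$, truncate $D_{P'}$ so that $h+\sum_p|D_p|=s$, keeping the positions with the largest $\gamma_\lambda$. Let $R^p\subseteq S^p$ consist of the indices at the positions $D_p$, and let $R^0=S^0$. Define
\[
\hat S=R^0\cup\dots\cup R^{P'},\qquad \hat u=u^0+\tilde u^1+\dots+\tilde u^{P'} .
\]
By (i), the union is disjoint and the summands have disjoint supports. Also $|\hat S|\leq s$, and \eqref{cap} applies to $(\hat S,\hat u)$.

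For $0\leq p\leq P'$, the difference $\hat u-u^p$ is the sum of the $\tilde u^{p'}$ with $0\leq p'\leq P'$, $p'\neq p$, and of a $K$-sparse vector of norm at most $1/M$. So (iii), \eqref{cross} and \eqref{crude} give
\[
\langle z_{R^p},F\hat u\rangle=\langle z_{R^p},Fu^p\rangle+O(M^{-1/2}).
\]
Moreover, $\|\tilde u^p\|^2\leq\sum_{j\in I_a}d_j^2+O(M^{-1})$. As $\Psi(S^0,u^0)>\eta$, it follows that
\[
\Psi(\hat S,\hat u)\geq\eta+\sum_{p=1}^{P'}\Big(\sum_{\lambda\in D_p}\gamma_\lambda-\frac1\theta\sum_{j\in I_a}d_j^2\Big)-O(M^{-1/2}).
\]
By \eqref{gain}, each untruncated term is at least $\eta/(2J)$. In a truncated term the sum of the $\gamma_\lambda$ is still nonnegative, so that term is at least $-|I_a|/K\geq-\eta/2$.

If $|\hat S|=s$, we get $\Psi(\hat S,\hat u)\geq\eta/2-O(M^{-1/2})$. If $|\hat S|<s$, then $P'=P$ and nothing was truncated. Since $P\eta/(2J)\geq1/\eta\geq\theta$, we then get $\Psi(\hat S,\hat u)\geq\theta+\eta-O(M^{-1/2})$. For large $M$, both cases contradict \eqref{cap}.
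\end{proof}

We close the section with the matrices used to prove sharpness. Divide the indices into $N$ \emph{hubs} and three further classes, possibly empty, of \emph{targets}, \emph{links} and \emph{triggers}. Every link and every trigger has a colour $c(\cdot)$. Let
\[
0<\bar\delta\leq1,\qquad 0\leq\mu,\nu\leq\frac{\bar\delta}{\sqrt{NK}},\qquad 0\leq b\leq\bar\delta ,
\]
and let $Q$ be a matrix with rows indexed by the links, columns indexed by the targets, and $Q'Q=b^2I$. Take an orthonormal system with one vector $f_i$ for each index and one vector $g_c$ for each colour, and put $f=N^{-1/2}\sum_{j\text{ hub}}f_j$. For $\xi\geq0$ define
\[
\begin{array}{llll}
a_j=f_j & (j\text{ a hub}),\quad & a_i=f_i+\mu f+\sum_lQ_{li}f_l & (i\text{ a target}),\\[3pt]
a_t=f_t+\xi^2g_{c(t)} & (t\text{ a trigger}),\quad & a_l=f_l-\nu f+\xi g_{c(l)} & (l\text{ a link}).
\end{array}
\]
The columns of $A$ are these vectors, normalized. The triggers will force the gOMP to select links, and projecting out those links will raise the correlation between the targets and the hubs. With $u_0=N^{-1/2}\sum_{j\text{ hub}}u_j$, and with $i$ and $l$ running over the targets and the links, put
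\[
\Phi(u)=2u_0\Big(\mu\sum_iu_i-\nu\sum_lu_l\Big)+2\sum_{l,i}u_lQ_{li}u_i .
\]

\begin{lem}\label{example}
The following hold for all sufficiently small $\xi>0$.

\textup{(a)} If $|\Phi(u)|\leq\delta'\|u\|^2$ for all $(NK+1)$-sparse $u$, then $\delta_{NK+1}\leq\delta'+4\bar\delta^2$.

\textup{(b)} Let $V$ be a nonempty set of targets whose columns in $Q$ have disjoint supports. Let $t_1,\dots,t_k$, $0\leq k\leq K-|V|$, be triggers of distinct colours, each of which is the colour of at least $N-1$ links. Form a set $L$ by taking, in each of these colours, $N-1$ links with the largest values of $b_l=\sum_{i\in V}Q_{li}$. Put $\tau_i=\mu+\nu\sum_{l\in L}Q_{li}$. Suppose that, for every such $L$, we have $\tau_i\geq0$ on $V$ and
\begin{equation}\label{fail}
\Big(\frac1{\sqrt N}\sum_{i\in V}\tau_i\Big)\Big(1-\sqrt N\max_{i\in V}\tau_i\Big)>(1+\bar\delta^2)^2 .
\end{equation}
Then there is a signal with support $V\cup\{t_1,\dots,t_k\}$ for which iteration $k+1$ is not a success, however ties are broken.
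\end{lem}
\begin{proof}
(a) Let $\xi=0$ and let $u$ be $(NK+1)$-sparse. Expanding the square gives
\[
\Big\|\sum_{j=1}^nu_ja_j\Big\|^2=\|u\|^2+\Phi(u)+\Big(\mu\sum_iu_i-\nu\sum_lu_l\Big)^2+b^2\sum_iu_i^2 .
\]
The last two terms sum to at most $3\bar\delta^2\|u\|^2$, and $1\leq\|a_j\|^2\leq1+2\bar\delta^2$ for every index $j$. So $\delta_{NK+1}\leq\delta'+3\bar\delta^2$ at $\xi=0$, and (a) follows by continuity.

(b) We steer the algorithm with rapidly decreasing coefficients, a device used for single-index algorithms in \cite{SGIH}. Let
\[
y=y_0+\sum_{p=1}^kX_pA_{t_p},\qquad y_0=\sum_{i\in V}a_i ,
\]
where each $X_p>0$ is large in terms of $\xi$, $\|y_0\|$ and $X_{p+1},\dots,X_k$. We claim that iteration $p\leq k$ selects $t_p$ and $N-1$ links of colour $c(t_p)$ with the largest $b_l$.

Assume this for the earlier iterations. Then $A_{t_p},\dots,A_{t_k}$ are orthogonal to the selected columns, and
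\[
r^{p-1}=\sum_{p'\geq p}X_{p'}A_{t_{p'}}+P^\perp_{\Lambda^{p-1}}y_0 .
\]
The inner product of $A_{t_p}$ with itself is $1$. With all links of its colour it has one common positive value of order $\xi^3$. With the other triggers of its colour it is at most $\xi^4$, and with all remaining columns it is $0$. For large $X_p$, the index $t_p$ therefore comes first. It is followed by the links of its colour, whose correlations are positive. For such a link, $f_l$ is orthogonal to the selected columns, so $\langle a_l,r^{p-1}\rangle$ equals $b_l$ plus a number independent of $l$. All links have the same norm $\|a_l\|$, and the claim follows.

After $k$ iterations, $\Lambda^k=L\cup\{t_1,\dots,t_k\}$ and $r^k=P^\perp_{\Lambda^k}y_0$. For each of the finitely many possible sets $\Lambda^k$, this vector is continuous in $\xi$. So it suffices to prove a strict inequality at $\xi=0$, where the triggers are orthogonal to all other columns.

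Let $U$ be the span of $f$ and the $f_l$ with $l\in L$. Within $U$, the orthogonal complement of the $a_l$, $l\in L$, is spanned by $\hat f=f+\nu\sum_{l\in L}f_l$, and $\langle a_i,\hat f\rangle=\tau_i$. With $P_{U^\perp}$ the projection onto $U^\perp$, we get
\[
r^k=P_{U^\perp}y_0+\tau\hat f,\qquad \tau=\frac{\sum_{i\in V}\tau_i}{1+\nu^2|L|}\geq\frac{\sum_{i\in V}\tau_i}{1+\bar\delta^2}.
\]
Each of the $N$ hubs has correlation $\tau/\sqrt N$. For $i\in V$, the disjointness of the supports gives
\[
|\langle A_i,r^k\rangle|\leq\langle a_i,r^k\rangle=1+\sum_{l\notin L}Q_{li}^2+\tau\tau_i\leq1+\bar\delta^2+\tau\tau_i .
\]
By \eqref{fail}, this is less than $\tau/\sqrt N$. So iteration $k+1$ selects no index of $V$.
\end{proof}

\section{Main results}

\subsection{Noiseless case}

We begin with an explicit condition that is valid for all $K$, $N$ and $n$.

\begin{thm}\label{explicit}
Let $q\geq2$ be an integer, and suppose that $\delta_{NK+1}\leq\delta<1$ and
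\[
\vartheta:=\frac{\sqrt{K+2}}{N}\,\delta+\sqrt q\,\delta+\frac{\delta^2}{1-\delta}\sqrt{\frac KN}<1 .
\]
Then the fraction of the $K$-sets that are not $\vartheta$-good, and hence $\pi(A)$, is at most \eqref{fraction}.
\end{thm}
\begin{proof}
Let $T$ have the property in Lemma \ref{first}. For a $k$-pair with $\supp(x)\subseteq T$, Lemma \ref{expand} gives
\[
\frac{\alpha_N}{\beta_1}\leq\frac{\delta K}{N\sqrt{K-1}}+\sqrt q\,\delta+\Big(\delta^2+\frac{\delta^3}{1-\delta}\Big)\sqrt{\frac KN}.
\]
This is at most $\vartheta$, because $K^2\leq(K-1)(K+2)$.
\end{proof}

\textbf{Remark 1.} Fix $\zeta\in(0,1)$, and let $K\to\infty$ with $N=o(K^{1/3})$. The choices $\delta=(1-\zeta)N/\sqrt K$ and $q=\lfloor\zeta^2K/(4N^2)\rfloor$ give $\vartheta\leq1-\zeta/2+o(1)$. For $n\geq6K^2/q$, the bound \eqref{fraction} is at most $(36K^22^{-q})^N$. So for large $K$,
\[
\delta_{NK+1}\leq(1-\zeta)\frac N{\sqrt K}\quad\text{and}\quad n\geq\frac{25N^2K}{\zeta^2}\qquad\text{imply}\qquad\pi(A)\leq2^{-\zeta^2K/(5N)} .
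\]

\textbf{Remark 2.} For every $N\leq K$, the choice $q=6$ shows that $\pi(A)\leq n^{-N}$ whenever $n\geq K^3$ and $\delta_{NK+1}\leq\frac15\min\{N/\sqrt K,(N/K)^{1/4}\}$.

\medskip
We turn to the sharp constant. Equation \eqref{quartic} implies
\begin{equation}\label{Delta}
0.7\,\Delta_0\leq\Delta\leq\Delta_0,\qquad\Delta_0=\min\big\{N/\sqrt K,\ 2(N/K)^{1/4}\big\}.
\end{equation}
Put
\[
\varphi=\frac{\Delta\sqrt K}{N},\qquad\theta=\frac{4}{\Delta^2}\sqrt{\frac NK}.
\]
Then \eqref{quartic} and $\Delta\leq N/\sqrt K$ give
\begin{equation}\label{phitheta}
\varphi+\theta^{-2}=1,\qquad\theta>1,\qquad N\theta\geq4\sqrt{K/N}.
\end{equation}
Below, $o(1)$ refers to $K/N\to\infty$ with $\zeta$ fixed, uniformly in all other parameters. Note that $\Delta=o(1)$, and that $N\to\infty$ if $\theta$ stays bounded.

\begin{thm}\label{sufficient}
Let $\zeta\in(0,1)$, and let $K/N$ be sufficiently large in terms of $\zeta$. If
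\[
\delta_{NK+1}\leq(1-\zeta)\Delta,
\]
then all $K$-sets, except for a fraction of at most $C(K,N,\zeta)/n$, are $(1-\zeta/2)$-good.
\end{thm}
\begin{proof}
Take $\delta=(1-\zeta)\Delta$ and $\eta=\zeta/16$. Discard the sets excluded by Lemma \ref{first} with $q=2$. They form a fraction at most $C(K,N)/n$. Consider a $k$-pair with $\supp(x)$ in a remaining set, and put $\kappa=k/K$. Since $\delta^2\sqrt{K/N}\leq4/\theta<4$, the last term of \eqref{three} is $o(1)\sqrt N$. Lemmas \ref{expand} and \ref{first}, with $\|\sigma\|_1\leq K-k$, give
\begin{equation}\label{ratio}
\frac{\alpha_N}{\beta_1}\leq(1-\zeta)(1-\kappa)\varphi+\frac{|\langle v_S,E\sigma\rangle|}{\sqrt N}+o(1).
\end{equation}
If $\theta>1/\eta$, the middle term is at most $4/\theta<\zeta/4$ by \eqref{three}, and the theorem follows.

If $\theta\leq1/\eta$, then $N\to\infty$ and Lemma \ref{second} applies. Discard its exceptional sets for every $w\in\W$. Their number is at most $(2n)^NCn^{K-N-1}$, so they form a fraction at most $C(K,N,\zeta)/n$. By \eqref{sizes}, $|S|/(NK)\leq\kappa+1/N$ and $\|\sigma\|^2/K\leq1-\kappa$. On the remaining sets we therefore have
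\begin{align*}
\frac{|\langle v_S,E\sigma\rangle|}{\sqrt N}&\leq\frac{(1-\zeta)^2}{\theta}\Big(\theta\Big(\kappa+\frac1N\Big)+\frac{1-\kappa}{\theta}+\eta\Big)\\
&\leq(1-\zeta)\big(\kappa+(1-\kappa)\theta^{-2}\big)+\eta+o(1).
\end{align*}
Insert this in \eqref{ratio}. Since $\varphi+\theta^{-2}=1$, the dependence on $\kappa$ disappears, and
\[
\alpha_N/\beta_1\leq1-\zeta+\eta+o(1)\leq1-\zeta/2 .\qedhere
\]
\end{proof}

\textbf{Remark 3.} The constant $C(K,N,\zeta)$ comes from pigeonhole arguments and is very large. For $n$ polynomial in $K$, Theorem \ref{explicit} gives the right order of the bound for every $N$, but it gives the sharp constant only for $N=o(K^{1/3})$.

\medskip
The next theorem shows that both orders of magnitude in \eqref{Delta} are necessary, even if one asks only for a fixed positive fraction of good supports.

\begin{thm}\label{most}
Let $\zeta\in(0,1)$.

\textup{(i)} If $K/N^2$ is sufficiently large in terms of $\zeta$, then for every $n\geq NK+1$ there is a matrix with $\delta_{NK+1}\leq(1+\zeta)N/\sqrt K$ for which every $K$-set avoiding $N$ given indices is bad.

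\textup{(ii)} If $N\geq2$ and $K/N$ is sufficiently large in terms of $\zeta$, then there are matrices with arbitrarily many columns such that $\delta_{NK+1}\leq10(N/K)^{1/4}$ and $\pi(A)\geq1-\zeta$.
\end{thm}
\begin{proof}
(i) Use only hubs and targets, with $\bar\delta=(1+\zeta/2)N/\sqrt K$, $\mu=\bar\delta/\sqrt{NK}$ and $b=\nu=0$. An $(NK+1)$-sparse vector with $u_0\neq0$ has at most $NK$ nonzero entries outside the hubs. So $|\Phi(u)|\leq\bar\delta\|u\|^2$, and Lemma \ref{example}(a) gives the RIC bound when $\bar\delta$ is small. For any set $V$ of $K$ targets and $k=0$, the left side of \eqref{fail} is $(1+\zeta/2)(1-\bar\delta/\sqrt K)$. Hence \eqref{fail} holds when $\bar\delta$ is small.

(ii) Let $\bar\delta=b=7(N/K)^{1/4}$, $\nu=\bar\delta/\sqrt{NK}$ and $\mu=0$. Let $D$ be the power of two with $2(N-1)\leq D<4(N-1)$, and let $H$ be the Sylvester--Hadamard matrix of order $D$. Each column of $H$ has at least $N-1$ entries equal to $+1$. A block consists of $D$ targets, $D$ links and $D$ triggers, all of one colour. Take $\ell$ blocks in each of $K$ colours, and let $Q$ be block diagonal with blocks $bH/\sqrt D$.

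If $u$ is $(NK+1)$-sparse and has norms $s_1$ on the targets and $s_2$ on the links, then
\[
|\Phi(u)|\leq2\bar\delta s_2(|u_0|+s_1)\leq\sqrt2\,\bar\delta\|u\|^2 .
\]
Since $7\sqrt2<10$, Lemma \ref{example}(a) gives the RIC bound.

Let $T$ be a uniformly random $K$-set, and let $Y$ be the number of colours in which $T$ has both a target and a trigger. As $\ell\to\infty$, the classes and colours of the elements of $T$, taken in random order, become independent and uniform over $3K$ possibilities. In this limit, $Y/K$ has mean $(1-\exp(-1/3))^2+o(1)>0.08$. Changing one element changes $Y$ by at most one, so its variance is at most $K$. For large $K$ and $\ell$, Chebyshev's inequality gives $Y\geq K/13$ with probability at least $1-\zeta$.

In that event, choose one target and one trigger of $T$ in each of $k=\lceil K/13\rceil$ colours. Every set $L$ in Lemma \ref{example}(b) consists of links with $b_l=b/\sqrt D$, so
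\[
\frac{\bar\delta^2}{\sqrt{8K}}\leq\tau_i=\frac{\bar\delta^2(N-1)}{\sqrt{NKD}}\leq\frac{\bar\delta^2}{\sqrt K}.
\]
The left side of \eqref{fail} is at least $\frac{49}{13\sqrt8}(1-49N/K)$, which exceeds $1.3$ for large $K/N$. The right side is $1+o(1)$. Hence $T$ is bad.
\end{proof}

By \eqref{Delta}, one of these two constructions always has $\delta_{NK+1}\leq8\Delta$ when $K/N$ is large. We now show that the constant in Theorem \ref{sufficient} cannot be increased.

\begin{thm}\label{sharp}
Let $\zeta\in(0,1)$, and let $K/N$ be sufficiently large in terms of $\zeta$. Then there are matrices with arbitrarily many columns such that
\[
\delta_{NK+1}\leq(1+\zeta)\Delta\qquad\text{and}\qquad\pi(A)\geq(NK+N)^{-K}.
\]
\end{thm}
\begin{proof}
If $\varphi\geq1-\zeta/4$, then $N/\sqrt K=\Delta/\varphi=o(1)$ and $(1+\zeta/2)N/\sqrt K\leq(1+\zeta)\Delta$. Theorem \ref{most}(i), with $\zeta/2$ in place of $\zeta$, then gives the result.

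Assume $\varphi<1-\zeta/4$. By \eqref{phitheta}, $\theta$ is bounded and $N\to\infty$. Put
\[
\kappa=\frac{1-\varphi}{2-\varphi}\in\Big[\frac\zeta8,\frac12\Big],\qquad k=\lfloor\kappa K\rfloor,\qquad\bar\delta=\Big(1+\frac\zeta2\Big)\Delta,
\]
\[
\mu=\frac{\bar\delta}{\sqrt{NK}},\qquad\nu=\frac{\bar\delta}{\sqrt{2NK}},\qquad b=\frac{\bar\delta}{\sqrt2}.
\]
Take $N-1$ links in each of $k$ colours, and distribute them as evenly as possible among $K-k$ targets. We call a target together with its links a star. The number $d$ of links in any star satisfies
\begin{equation}\label{degree}
d=(1+o(1))\frac{N\kappa}{1-\kappa}\to\infty .
\end{equation}
The index set consists of the $N$ hubs, $\ell$ copies of every star with the colours preserved, and $\ell$ triggers of every colour. Put $Q_{li}=b/\sqrt d$ if $l$ and $i$ lie in the same copy of a star with $d$ links, and $Q_{li}=0$ otherwise.

\emph{The RIC.} Let $u$ be $(NK+1)$-sparse, and consider one copy of a star. Let $u$ have $\chi\in\{0,1\}$ nonzero entries and norm $s_1$ on its target, and $d'$ nonzero entries and norm $s_2$ on its links. Put $\beta=\sqrt{d'/(2d)}\leq1/\sqrt2$. The contribution of this copy to $|\Phi(u)|/\bar\delta$ is at most
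\[
\frac{2|u_0|}{\sqrt{NK}}\Big(\chi s_1+\sqrt{\frac{d'}2}\,s_2\Big)+2\beta s_1s_2
\leq s_1^2+s_2^2+\frac{u_0^2}{NK}\cdot\frac{\chi+d'/2+\chi d'/\sqrt d}{1-\beta^2}.
\]
Here we used $2\langle g,s\rangle\leq s'Bs+g'B^{-1}g$ with $s=(s_1,s_2)'$ and $B=\left(\begin{smallmatrix}1&-\beta\\-\beta&1\end{smallmatrix}\right)$. Since $1/(1-\beta^2)\leq1+2\beta^2\leq2$, the last fraction is at most
\[
\chi+\frac{d'}d+d'+\frac{2d'}{\sqrt d}\leq(\chi+d')\Big(1+\frac3{\sqrt d}\Big).
\]
If $u_0\neq0$, the numbers $\chi+d'$ sum to at most $NK$ over all copies. Hence $|\Phi(u)|\leq(1+o(1))\bar\delta\|u\|^2$ by \eqref{degree}, and Lemma \ref{example}(a) gives $\delta_{NK+1}\leq(1+\zeta)\Delta$.

\emph{The bad sets.} Choose one copy of each of the $K-k$ stars and one trigger of each colour. Let $V$ consist of the targets of the chosen copies. Exactly $N-1$ links of each colour have $b_l>0$, so $L$ is the set of links of the chosen copies, and $\tau_i=\mu+\nu b\sqrt d$. By \eqref{degree},
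\[
\frac1{\sqrt N}\sum_{i\in V}\tau_i=(1+o(1))\left[(1-\kappa)\frac{\bar\delta\sqrt K}{N}+\frac{\bar\delta^2}{2}\sqrt{\frac KN}\sqrt{\kappa(1-\kappa)}\right].
\]
We have $\frac12\Delta^2\sqrt{K/N}=2/\theta=2\sqrt{1-\varphi}$. With $\Delta$ in place of $\bar\delta$, the bracket would thus equal
\[
\frac{\varphi}{2-\varphi}+\frac{2(1-\varphi)}{2-\varphi}=1 .
\]
So the bracket lies between $1+\zeta/2$ and $(1+\zeta/2)^2$. The $\tau_i$ agree up to factors $1+o(1)$, and $|V|\geq K/2$. Hence $\sqrt N\max\tau_i=O(N/K)$, and \eqref{fail} holds.

The chosen targets and triggers therefore form a bad $K$-set. There are $\ell^K$ choices, and $n\leq\ell(NK+N)$. So $\pi(A)\geq(NK+N)^{-K}$ for every $\ell$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
For each $\zeta\in(0,1)$ and all large $K/N$, Theorem \ref{sufficient} gives $\delta^*\geq(1-\zeta)\Delta$ and Theorem \ref{sharp} gives $\delta^*\leq(1+\zeta)\Delta$. By \eqref{Delta}, the second term of \eqref{quartic} tends to $0$ when $N^3/K\to0$, and the first tends to $0$ when $N^3/K\to\infty$. This gives the two special cases.
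\end{proof}

\textbf{Remark 4.} When all supports are considered, the first iteration decides the bound \cite{CG}. In the star construction, failure comes after about $\kappa K$ successes, and $\kappa\to1/2$ when $N\gg K^{1/3}$.

\textbf{Remark 5.} For fixed $K$ and $N$, the examples can be given $m=O(\log n)$ rows. Each comparison in Lemma \ref{example} involves boundedly many columns, whose Gram matrices range over a finite list independent of $n$. So $\xi$ and the $X_p$ can be chosen independently of $n$. All comparisons that matter are strict, and they survive a small enough change of all inner products. The Johnson--Lindenstrauss lemma \cite{JL} makes only such a change in dimension $O(\log n)$, and it increases the RIC by an arbitrarily small amount.

\subsection{Noise case}

The margin $1-\vartheta$ provided by Theorems \ref{explicit} and \ref{sufficient} also absorbs bounded noise. The exceptional supports do not depend on the noise.

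\begin{thm}\label{noise}
Let $\delta_{NK+1}\leq\delta<1$, let $T$ be $\vartheta$-good with $\vartheta<1$, and let $y=Ax+e$ with $\supp(x)\subseteq T$ and $\|e\|\leq\varepsilon$. Suppose that every nonzero entry of $x$ satisfies
\[
|x_i|>\frac{2\varepsilon}{(1-\vartheta)(1-\delta)}.
\]
Then every iteration of the gOMP is a success, the algorithm stops at the first $k$ with $\supp(x)\subseteq\Lambda^k$, and $\|\hat x-x\|\leq\varepsilon/\sqrt{1-\delta}$.
\end{thm}
\begin{proof}
Suppose that the first $k$ iterations were successes and that $\supp(x)\not\subseteq\Lambda^k$. Then $(x,\Lambda^k)$ is a $k$-pair, $k<K$, and $r^k=r+P^\perp_{\Lambda^k}e$. The second summand changes each correlation by at most $\varepsilon$. By Lemma \ref{expand},
\[
\beta_1-\alpha_N\geq(1-\vartheta)(1-\delta)\min_{i\in\Gamma}|x_i|>2\varepsilon .
\]
Hence $\|r^k\|\geq\beta_1-\varepsilon>\varepsilon$, so iteration $k+1$ is performed. It is a success because $\beta_1-\varepsilon>\alpha_N+\varepsilon$.

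Once $\supp(x)\subseteq\Lambda^k$, we have $r^k=P^\perp_{\Lambda^k}e$ and the algorithm stops. Then $A(\hat x-x)=e-P^\perp_{\Lambda^k}e$ has norm at most $\varepsilon$, and $\hat x-x$ is $NK$-sparse. This gives the error bound.
\end{proof}

\textbf{Remark 6.} By Theorem \ref{sufficient}, for large $K/N$ this applies with $\vartheta=1-\zeta/2$ on almost all supports whenever $\delta_{NK+1}\leq(1-\zeta)\Delta$. The signals in Theorem \ref{sharp} can be scaled at will, so no lower bound on the nonzero entries permits an asymptotically larger RIC.

\end{document}
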